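# Conformal Off-Policy Prediction When Policies Can Only Be Sampled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing finite-sample guarantees for off-policy prediction rely on the action probabilities of the behaviour and target policies, or on a correct model for the weights. Many deployed policies can be run but do not report probabilities. We show that for finite action spaces running them is enough, and we determine the cost.

Suppose that the log consists of $n$ i.i.d. episodes of $H$ decisions among $K$ actions, and that both policies can be sampled at any logged history. We give a random walk whose output is exactly geometric, with mean equal to the importance weight of the episode. For every pair of policies it makes at most $2(K-1)H^2+2H$ simulator calls on average. Every unbiased weight with no larger variance needs $2(K-1)H^2$ calls in the worst case. The walk yields prediction sets with finite-sample coverage at least $1-\alpha$, without action probabilities, an outcome model or an overlap assumption.

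For continuous scores and bounded $\chi^2$-divergence between the target and logging laws, the minimax error in training-conditional coverage with $N$ calls has order $\min\{1,\,n^{-1/2}+(KH^2/N)^{1/2}\}$. For continuous actions, we find the minimax rate under an additional Hölder condition of order at most one in the action alone. Without smoothness, no finite budget suffices.

## 1 Introduction

A practitioner who is about to replace one policy by another wants to know which outcomes the new policy could produce for a given user. Usually the only outcomes on record were collected under the old policy. Taufiq et al. [2022] formalised this as off-policy prediction: construct a set $\hat C(X)$ that contains the outcome under the target policy with a prescribed probability, in finite samples.

Their method, COPP, accesses the policies only by drawing actions from them. This is useful, because Thompson sampling, randomised rankers followed by business rules, and language models behind an interface are easy to run, while their probabilities are intractable or hidden. However, COPP turns the sampled actions into weights through a fitted outcome model, and its guarantee degrades with the error of those weights. Later methods remove the outcome model but use the action probabilities instead [Zhang et al., 2023, Wan et al., 2025].

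We ask whether one can do without both, and how many simulator calls this takes. Our contributions are as follows.

(i) For $H$ decisions among $K$ actions, we draw a geometric variable whose mean is exactly the importance weight. The expected cost is at most $2(K-1)H^2+2H$ calls for all policies. Among unbiased weights with no larger variance, this is optimal up to the additive term $2H$.

(ii) In the same setting, we construct prediction sets that are valid in finite samples for every pair of policies and every outcome law. If the target law is at most $M$ times the logging law, for a known $M$, the procedure extracts an exact i.i.d. sample from the target law. For continuous scores it then overcovers by at most $2M/(n+1)$.

(iii) For continuous scores and a fixed bound on the $\chi^2$-divergence, we determine the minimax trade-off between logged episodes and simulator calls over all calibration procedures. We do this for finite action spaces, and for continuous ones under a Hölder condition of order at most one.

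### 1.1 Problem Setup

An episode starts from a context $S_1=X$. At step $t=1,\dots,H$, a policy draws an action $A_t$ given the history $S_t$. The next history consists of $(S_t,A_t)$ and possibly a new observation. An outcome $Y$ is drawn given $(S_H,A_H)$. The law of $X$ and the conditional laws of the observations and of $Y$ are arbitrary, unknown, and the same for all policies. Until Section 4.4 there are $K$ actions at each step.

The case $H=1$ is the usual contextual bandit. Larger $H$ covers bandits whose action is a slate or a string, as well as episodic reinforcement learning.

Let $P^b$ and $P^*$ be the laws of an episode $\tau$ under the behaviour policy $\pi^b$ and the target policy $\pi^*$. We observe $n$ independent episodes from $P^b$. Write
$$
p_t=\pi^b(A_t\mid S_t),\qquad q_t=\pi^*(A_t\mid S_t),\qquad r_t=\frac{q_t}{p_t},\qquad \rho=\prod_{t=1}^H r_t .
$$
For logged episodes, all $p_t$ are positive almost surely. The measure $\rho\,P^b$ is the restriction of $P^*$ to episodes with this property. Hence $\rho\,P^b\le P^*$, with equality when $P^*\ll P^b$. Expectations over an episode are under $P^b$ unless stated otherwise.

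The numbers $p_t$ and $q_t$ are **not** observed. A *call* names a history and one of the two policies, and returns a fresh action from that policy at that history. The environment cannot be simulated.

Fix a real-valued score $s(x,y)$, possibly trained on separate data. Let $V_i=s(X_i,Y_i)$ and $F(v)=P^*(s(X,Y)\le v)$, with $F(\infty)=1$. A threshold $\hat v$ defines the set
$$
\hat C(x)=\{y:s(x,y)\le \hat v\}.
$$
As in COPP, this set does not see the actions taken at test time. Its training-conditional coverage is $F(\hat v)$, and its marginal coverage is $\mathbb E F(\hat v)$.

## 2 Background

### 2.1 Weighted conformal prediction

Split conformal prediction takes $\hat v$ to be an order statistic of scores that are exchangeable with the test score [Vovk et al., 2005]. Under a known shift, the scores can be weighted by the likelihood ratio [Tibshirani et al., 2019]. COPP uses the ratio $w(x,y)$ of the two laws of $(X,Y)$. This ratio depends on the unknown outcome law even when the policies are known. With an estimate $\hat w$, the guaranteed coverage is $1-\alpha-\frac12\mathbb E|\hat w-w|$ [Lei and Candès, 2021, Taufiq et al., 2022]. Drawing more actions does not remove the error caused by a wrong outcome model.

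### 2.2 Rejection sampling

If $P^*\le MP^b$, keeping each episode with probability $\rho/M$ produces an i.i.d. sample from $P^*$. This needs no outcome model, but it needs $\rho$. Simulated frequencies are not an exact substitute. With a fixed number of calls, the expected output is a polynomial in the action probabilities, so it cannot equal $q_1/p_1$ identically.

## 3 Simulated Off-Policy Prediction (SOPP)

### 3.1 Drawing the weights

We send a particle back and forth along the logged episode. To pass step $t$ forwards, it needs the target policy to reproduce $A_t$. To pass step $t$ backwards, it needs the behaviour policy to do so. Whenever it fails, it turns around.

> **Algorithm 1: Geometric weight.**
>
> Set $G=0$ and repeat the following *pass*.
>
> 1. Toss a fair coin. Start a forward pass with $(t,e)=(1,+1)$, or a backward pass with $(t,e)=(H,-1)$.
> 2. While $1\le t\le H$:
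>    - call $\pi^*$ at $S_t$ if $e=+1$, and call $\pi^b$ at $S_t$ if $e=-1$;
>    - if the answer differs from $A_t$, replace $e$ by $-e$;
>    - replace $t$ by $t+e$.
> 3. If a forward pass ended at $t=H+1$, add one to $G$. If a backward pass ended at $t=0$, return $G$.

In the two cases of step 3 we say that the pass *crosses*. Neither crossing probability is known, but their ratio turns out to be exactly $\rho$.

### 3.2 Constructing the prediction set

The weight $G$ is unbounded, so it cannot serve directly as an acceptance probability. We convert it by adapting the random-walk Bernoulli factory of Huber [2016, 2017].

Let $B_\ell\sim\mathrm{Beta}(\ell,n+1-\ell)$ for $1\le \ell\le n$, and put $B_0=0$ and $B_{n+1}=1$.

> **Algorithm 2: SOPP.**
>
> **Inputs:** the log, a score, a level $\alpha\in(0,1)$ and a tuning parameter $M\ge1$. Put $k_j=3\cdot2^j$ and $c_j=8^{-1/k_j}/M$.
>
> 1. For each episode, start a counter at $1$ and run stages $j=0,1,\dots$
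>    - Until the counter equals $0$ or $2k_j$, draw a fresh $G$ by Algorithm 1. Raise the counter by one with probability $(1-c_j)^G$, and otherwise lower it by one.
>    - At $0$, accept the episode. At $2k_j$, reject it with probability $7/8$, and otherwise go to the next stage.
> 2. Put $\tilde V_i=V_i$ for accepted episodes and $\tilde V_i=\infty$ for rejected ones.
> 3. Let $\ell$ be the least index with $\mathbb E\min(1,2MB_\ell)\ge1-\alpha$.
> 4. Return $\hat C$, with $\hat v$ the $\ell$-th smallest of $\tilde V_1,\dots,\tilde V_n,\infty$.

**Remark.** The rank $\ell$ is fixed before any episode is accepted. Target mass that the log fails to represent therefore raises the threshold. This is why validity will not depend on the choice of $M$.

## 4 Theoretical Guarantees

All proofs are in Appendix A.

### 4.1 Exact Weights at Optimal Cost

**Theorem 1.** *For every environment and every pair of policies, Algorithm 1 halts almost surely, and*
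$$
\mathbb P(G=k\mid\tau)=\frac{\rho^k}{(1+\rho)^{k+1}},\qquad k=0,1,\dots
$$
*In particular, $\mathbb E[G\mid\tau]=\rho$ and $\operatorname{Var}(G\mid\tau)=\rho+\rho^2$. For $\tau\sim P^b$, the expected number of calls is at most*
$$
2(K-1)H^2+2H\;\le\;2KH^2 .
$$
*It equals $2(K-1)H^2+2H$ whenever $\pi^b$ gives every action positive probability.*

No lower bound on the probabilities and no upper bound on $\rho$ is needed. The average of $m$ draws has conditional variance $(\rho+\rho^2)/m$. It can replace $\rho$ in any estimator that is affine in the episode weights without changing that estimator's mean. The next result shows that this exchange of calls for variance is sharp, including the leading constant.

**Theorem 2.** *Let $K\ge2$ and $\lambda>0$. Suppose that, for every episode and all policies with full support, a procedure halts almost surely and returns $W$ with*
$$
\mathbb E[W\mid\tau]=\rho,\qquad \operatorname{Var}(W\mid\tau)\le\lambda(\rho+\rho^2).
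$$
*When both policies are uniform, it makes at least $2(K-1)H^2/\lambda$ calls in expectation, on every episode.*

With $\lambda=1/m$, averaging $m$ draws is therefore worst-case optimal within a factor $1+1/((K-1)H)$.

### 4.2 Coverage

Let $\Delta_M=1-\mathbb E\min(\rho,M)$. This is the target mass that is lost when the weights are clipped at $M$.

**Theorem 3.** *For every environment, pair of policies, score and $M\ge1$, SOPP makes at most $44KH^2$ calls per episode in expectation. For an independent test episode from $P^*$,*
$$
\mathbb P\big(Y\in\hat C(X)\big)\ge1-\alpha .
$$
*If $F$ is continuous, then also*
$$
\mathbb P\big(Y\in\hat C(X)\big)\le1-\alpha+\frac{2M}{n+1}+\Delta_M .
$$
*More precisely, for any fixed rank $1\le\ell\le n+1$ there is a coupling under which*
$$
\min(1,2MB_\ell)\;\le\;F(\hat v)\;\le\;\min(1,2MB_\ell)+\Delta_M, \tag{1}
$$
*where only the upper bound requires continuity.*

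*If $P^*\le MP^b$, then $\Delta_M=0$, each episode is accepted with probability $1/(2M)$, and the accepted episodes are i.i.d. from $P^*$.*

Suppose that $P^*\ll P^b$ and $F$ is continuous, and let $M\to\infty$ with $M=o(n)$. Then coverage lies in $[1-\alpha,\,1-\alpha+o(1)]$, which is the guarantee sought by Taufiq et al. [2022].

Choosing $\ell$ from a quantile of $B_\ell$ in (1) gives a training-conditional guarantee. A hard limit on the number of calls also preserves validity, because rejecting unfinished episodes can only raise $\hat v$.

### 4.3 Minimax Simulation Cost

Theorem 2 concerns unbiased weights for one episode. A procedure could instead accept some bias, pool weak evidence over a very large log, or spend its calls on selected episodes. We now show that none of this improves the rate.

For a class of instances, define
$$
\mathcal R(n,N)=\inf_{\hat v}\ \sup_{\text{instances}}\ \mathbb E\,\big|F(\hat v)-(1-\alpha)\big| .
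$$
The infimum is over all procedures that see $n$ episodes and make at most $N\ge1$ calls in expectation on each instance of the class. Calls may be chosen adaptively and at any histories. Let $\mathcal C_\Gamma$ be the class of instances with $P^*\ll P^b$, $\mathbb E\rho^2\le\Gamma$ and $F$ continuous. The context space is unrestricted. Below, $c>0$ depends only on $\alpha$.

**Theorem 4.** *Let $K\ge2$ and $\Gamma\ge2$.*

*(a) Over $\mathcal C_\Gamma$,*
$$
c\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{KH^2}N}\Big\}\;\le\;\mathcal R(n,N)\;\le\;14\sqrt\Gamma\,\Big(\frac1{\sqrt n}+\sqrt{\frac{KH^2}N}\Big).
$$

*(b) If $\Gamma\le(5/4)^H$, then over $\mathcal C_\Gamma$ also*
$$
\mathcal R(n,N)\ge c\min\Big\{\frac1\Gamma,\ \sqrt{\frac\Gamma n}+\frac1{\log\Gamma}\sqrt{\frac{\Gamma KH^2}N}\Big\}.
$$

*(c) Over the instances with $P^*\le2P^b$ and $F$ continuous,*
$$
\mathcal R(n,N)\ge c\min\Big\{\frac1{\sqrt H},\ \sqrt{\frac{KH^2}N}\Big\}.
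$$

*The lower bounds hold even if $\pi^b$ is known.*

The upper bound is attained by a quantile of the scores weighted by the outputs of Algorithm 1. For fixed $\Gamma$, a small error $\varepsilon$ thus costs order $KH^2/\varepsilon^2$ calls, however large the log is.

Part (c) shows that SOPP has the optimal order of cost. When $P^*\le MP^b$ and $F$ is continuous, (1) and $\operatorname{Var}B_\ell\le1/(4n)$ bound its error by $3M/\sqrt n$. For $M=2$, any procedure with this accuracy needs order $KH^2$ calls per episode once $n/H$ exceeds a constant.

**Remark.** The ability to call a policy at an intermediate history is essential. If a simulator only returns complete strings of $H$ actions, the problem has one step and $K^H$ actions. Part (a) then requires order $K^H/\varepsilon^2$ calls.

### 4.4 Continuous Actions

Now let actions lie in $[0,1]^d$. Assume that at every history $\pi^*$ has a density $r$ with respect to $\pi^b$, and put $r_t=r(A_t\mid S_t)$. For $0<\nu\le1$, consider the condition
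$$
\big|\sqrt{r(a\mid u)}-\sqrt{r(a'\mid u)}\big|\le\|a-a'\|_\infty^\nu\qquad\text{for all histories }u\text{ and actions }a,a'. \tag{2}
$$
It imposes no smoothness in the context, and none on the outcome law or on $\pi^b$ itself.

**Theorem 5.** *Let $\Gamma\ge2$. Over the instances of $\mathcal C_\Gamma$ that satisfy (2),*
$$
\mathcal R(n,N)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt H\Big(\frac HN\Big)^{\nu/(2\nu+d)}\Big\},
$$
*with constants depending only on $\alpha$, $\Gamma$ and $d$. If (2) is dropped, then $\mathcal R(n,N)\ge c$ for all finite $n$ and $N$.*

The upper bound runs Algorithm 1 with a call counted as a match when it falls in the same grid cell as the logged action. The dimension of the context does not enter the rate. The last statement shows that, for unrestricted continuous actions, a method that only samples the policies needs some further input, such as the outcome model in COPP.

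## 5 Related Work

**Off-policy prediction:** Zhang et al. [2023] subsample the log using an auxiliary policy, and Wan et al. [2025] obtain training-conditional guarantees by rejection sampling. Qiao et al. [2026] treat adaptive logs with propensity weights. These methods use action probabilities or estimates of them. Guarantees for learned weights [Lei and Candès, 2021, Wang and Goel, 2026, Pournaderi, 2026] depend on the weight error or on a model for the weights. The weighted distribution function in our upper bounds is that of Huang et al. [2021] and Chandak et al. [2021], with $G$ in place of $\rho$.

**Exact simulation:** Monte Carlo inclusion probabilities are used in survey sampling [Fattorini, 2006]. Inverse binomial sampling [Haldane, 1945] estimates a reciprocal probability without bias, so unbiased weights can also be obtained by multiplying stepwise estimates. The law of such a product is not determined by $\rho$ alone.

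For $H=1$, Algorithm 1 repeats the two-coin algorithm of Gonçalves et al. [2017]. The closest construction for products is the divide-and-conquer factory of Stumpf-Fétizon and Gonçalves [2025], which has quadratic cost under regularity conditions suited to MCMC. Our walk draws on backtracking chains [Sinclair and Jerrum, 1989] and lifted chains [Diaconis et al., 2000]. When $p_t=q_t$, its crossing formula parallels the round-trip formula of Syed et al. [2022]. Theorem 2 uses a sequential information inequality in the spirit of Wolfowitz [1947]. To our knowledge, the policy-independent cost identity and its matching constant are new.

**Conditional sampling:** The order $H^2$ appears in related estimation problems. Adar [2025] shows that it is the cost of approximating the probability of one binary string from prefix-conditional samples. Price et al. [2026] estimate the total variation distance between autoregressive models with $\tilde O(KH^2/\varepsilon^2)$ samples. Those are approximation results, whereas Theorem 3 rests on an exact output law. Theorems 4 and 5 also cover procedures that never approximate any individual probability.

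## 6 Conclusion and Limitations

For finite action spaces, simulators of the two policies can replace their probabilities in off-policy prediction with no loss of finite-sample validity. The cost is of order $KH^2$ calls per episode, and this order is unavoidable in the worst case.

The results require an i.i.d. log and a simulator of the true behaviour policy, whereas COPP also allows that policy to be estimated. Validity needs no overlap, but our guarantees of sharpness need overlap between episode laws, which can deteriorate exponentially in $H$. Coverage is not conditional on $X$. The dependence on $\Gamma$ is settled only in the range of Theorem 4(b), and there only up to a logarithm. We do not treat smoothness above one, and we report no experiments.

## References

- T. Adar. Tight simulation of a distribution using conditional samples. Preprint, 2025.
- Y. Chandak, S. Niekum, B. da Silva, E. Learned-Miller, E. Brunskill and P. Thomas. Universal off-policy evaluation. *NeurIPS*, 2021.
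- P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.
- L. Fattorini. Applying the Horvitz–Thompson criterion in complex designs. *Biometrika*, 2006.
- F. Gonçalves, K. Łatuszyński and G. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.*, 2017.
- J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.
- A. Huang, L. Leqi, Z. Lipton and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. *NeurIPS*, 2021.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- M. Huber. Optimal linear Bernoulli factories for small mean problems. *Methodol. Comput. Appl. Probab.*, 2017.
- L. Lei and E. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.
- M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.
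- E. Price, K. Tian, Z. Xun and Y. Zhu. Total variation distance estimation in autoregressive models. Preprint, 2026.
- X. Qiao, Y. Lin, K. Ji, X. Wang and T. Yao. Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811, 2026.
- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.
- T. Stumpf-Fétizon and F. Gonçalves. Scalable Bernoulli factories for Bayesian inference with intractable likelihoods. Preprint, 2025.
- S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet. Non-reversible parallel tempering. *JRSS B*, 2022.
- M. F. Taufiq, J.-F. Ton, R. Cornish, Y. W. Teh and A. Doucet. Conformal off-policy prediction in contextual bandits. *NeurIPS*, 2022.
- R. Tibshirani, R. Barber, E. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
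- Y. Wan, Y. Li and X. Wu. PAC off-policy prediction of contextual bandits. arXiv:2507.16236, 2025.
- J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
- J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.
- Y. Zhang, C. Shi and S. Luo. Conformal off-policy prediction. *AISTATS*, 2023.

## A Proofs

### A.1 Proof of Theorem 1

Fix an episode with all $p_t>0$. Write $r_{i:j}=\prod_{t=i}^jr_t$, with empty products equal to one, and put
$$
b_t=\frac{1-p_t}{p_t},\qquad b_t'=\frac{1-q_t}{p_t},\qquad T=1+\sum_{j=1}^Hb_j\,r_{j+1:H}.
$$
From any state, a pass ends within $2H$ calls with probability at least $\prod_tp_t$. Its length therefore has finite mean.

**Balance equations.** Consider one pass in a given direction. Let $R_t$ and $L_t$ be the expected numbers of target and behaviour calls at step $t$. Let $R_{H+1}$ be the expected number of exits at $H+1$. Let $\Phi$ be the expected number of forward crossings minus that of backward crossings.

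The particle passes step $t$ exactly when a call at $t$ matches. Its net number of passages is the same at every step, so
$$
q_tR_t-p_tL_t=\Phi .
$$
A target call at $t+1$, or an exit at $H+1$ if $t=H$, follows either a target match or a behaviour mismatch at $t$. Hence
$$
R_{t+1}=q_tR_t+(1-p_t)L_t=L_t+\Phi=r_tR_t-b_t\Phi . \tag{3}
$$
Iterating gives
$$
R_t=r_{1:t-1}R_1-\Phi\sum_{j<t}b_j\,r_{j+1:t-1},\qquad 1\le t\le H+1. \tag{4}
$$
Taking $t=H+1$ and using $R_{H+1}=L_H+\Phi$, we obtain
$$
T\Phi=\rho R_1-L_H .
$$

**The law of $G$.** A forward pass has $(R_1,L_H)=(1,0)$, so it crosses with probability $\rho/T$. A backward pass has $(R_1,L_H)=(0,1)$, so it crosses with probability $1/T$. Passes are independent. Each crossing is therefore forward with probability $\rho/(1+\rho)$, independently of the others. This gives the stated law, and the expected number of passes is $2T$.

**The cost.** Now let $R_t$, $L_t$ and $\Phi$ refer to the whole run. By Wald's identity, (3) and (4) still hold, with $R_1=L_H=T$ and $\Phi=\rho-1$. For $j<t$ we have $r_{1:t-1}r_{j+1:H}=\rho\,r_{j+1:t-1}$. Thus (4) becomes
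$$
R_t=r_{1:t-1}+\sum_{j<t}b_j\,r_{j+1:t-1}+\sum_{j\ge t}r_{1:t-1}\,b_j\,r_{j+1:H}. \tag{5}
$$
Next, $L_t=R_{t+1}+1-\rho$. We use the telescoping identity
$$
r_{1:t}-\rho=\sum_{j>t}r_{1:t}(1-r_j)\,r_{j+1:H}
$$
together with $b_j+1-r_j=b_j'$ to get
$$
L_t=1+\sum_{j\le t}b_j\,r_{j+1:t}+\sum_{j>t}r_{1:t}\,b_j'\,r_{j+1:H}. \tag{6}
$$

Finally, average over the episode. Summing over the support of $\pi^b(\cdot\mid S_t)$ shows that
$$
\mathbb E[r_t\mid S_t]\le1,\qquad \mathbb E[b_t\mid S_t]\le K-1,\qquad \mathbb E[b_t'\mid S_t]\le K-1, \tag{7}
$$
with equalities under full support. Each term of (5) and (6) is a product of nonnegative factors with distinct time indices. Conditioning successively from the last index to the first gives
$$
\mathbb ER_t\le1+(K-1)H,\qquad \mathbb EL_t\le1+(K-1)H,
$$
again with equalities under full support. Summing over $t=1,\dots,H$ completes the proof. ∎

### A.2 Proof of Theorem 2

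For probability densities $f_0$ and $f_1$, Taylor's formula for $x\log x$ gives
$$
\mathrm{KL}(f_0\|f_1)=\int_0^1(1-u)\int\frac{(f_0-f_1)^2}{uf_0+(1-u)f_1}\,du .
$$
Applying Cauchy–Schwarz to the inner integral, with test function $W-1$, yields
$$
\mathrm{KL}(f_0\|f_1)\ge\frac{(\mathbb E_1W-\mathbb E_0W)^2}{2\max_i\mathbb E_i(W-1)^2}. \tag{8}
$$

Fix the episode. Under hypothesis $0$, both policies are uniform. Under hypothesis $1$, at each of the $H$ distinct logged histories we set $q_t=(1+\theta)/K$ and $p_t=(1-\theta)/K$, and spread the remaining mass uniformly. The policies are unchanged at other histories.

As $\theta\to0$, the weight under hypothesis $1$ is $1+2H\theta+o(\theta)$. The maximum in (8) is at most $2\lambda+o(1)$. The divergence between the two laws of the transcript is therefore at least $(1+o(1))H^2\theta^2/\lambda$.

On the other hand, one call contributes divergence at most
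$$
\max_\pm\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac1K\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1\pm\theta}K\big)\Big)=(1+o(1))\frac{\theta^2}{2(K-1)} .
$$
By the chain rule, the divergence of the transcripts is at most this quantity times the expected number of calls under hypothesis $0$. Letting $\theta\to0$ proves the claim. ∎

### A.3 Proof of Theorem 3

We first analyse the acceptance step.

**Lemma 6.** *Given an episode, step 1 of Algorithm 2 uses at most $22$ draws of $G$ in expectation. Its acceptance probability $a(\rho)$ satisfies*
$$
\frac{\min(\rho,M)}{2M}\le a(\rho)\le\frac{\rho}{2M}.
$$

*Proof.* By Theorem 1, $\mathbb E[(1-c_j)^G\mid\tau]=1/(1+o_j)$, where $o_j=c_j\rho$. In stage $j$ the counter is thus a simple random walk with odds $o_j$ of stepping down.

A simple random walk with odds $e^{2\theta}$ first reaches distance $k$ from its start after $k\tanh(k\theta)/\tanh\theta\le k^2$ steps on average. The cases $\theta=0$ and $\theta=\pm\infty$ are read as limits.

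In stage $0$, the counter leaves $(0,3)$ in at most $4$ expected steps. From $3$, it leaves $(0,6)$ in at most $9$. Stage $j\ge1$ is reached with probability at most $8^{-j}$, and it starts at the midpoint $k_j$ of its interval. The expected total is at most
$$
13+\sum_{j\ge1}8^{-j}\cdot9\cdot4^j=22 .
$$

Define a process that equals $o_j^{\,i}$ when the counter is at $i\ge1$ in stage $j$. Let it equal $1$ after acceptance and $0$ after rejection. It is a martingale within a stage, because
$$
\frac{o}{1+o}\,o^{i-1}+\frac1{1+o}\,o^{i+1}=o^i .
$$
It is also a martingale between stages, because
$$
o_j^{2k_j}=\frac{(\rho/M)^{2k_j}}{64}=\frac18\,o_{j+1}^{2k_j}.
$$
It is nonnegative and starts at $c_0\rho=\rho/(2M)$, so $a(\rho)\le\rho/(2M)$. If $\rho\le M$, it is bounded by one and equality holds.

Finally, the probability of ending any given stage at $0$ increases with $\rho$, and each stage has a fixed starting point. Hence $a$ is nondecreasing, which gives the lower bound for $\rho>M$. ∎

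The cost bound in Theorem 3 follows from Lemma 6, Wald's identity given the episode, and Theorem 1.

For coverage, let $\tilde F(v)=\mathbb P(\tilde V_i\le v)=\mathbb E[a(\rho)\mathbf 1\{V_i\le v\}]$ for real $v$. Recall that $\rho P^b\le P^*$. Also, $P^*-\min(\rho,M)P^b$ is a nonnegative measure of mass $\Delta_M$. Lemma 6 therefore gives
$$
F(v)-\Delta_M\le2M\tilde F(v)\le F(v). \tag{9}
$$
Represent $\tilde V_i$ as $\inf\{v:\tilde F(v)\ge U_i\}$, with independent uniform $U_i$ and $\inf\emptyset=\infty$. Then $\hat v=\inf\{v:\tilde F(v)\ge B_\ell\}$, where $B_\ell$ is the $\ell$-th smallest of $U_1,\dots,U_n,1$.

If $\hat v$ is finite, (9) gives $F(\hat v)\ge2MB_\ell$. Otherwise $F(\hat v)=1$. This proves the lower bound in (1). For every $v<\hat v$, (9) gives $F(v)\le2MB_\ell+\Delta_M$. If $F$ is continuous, letting $v\uparrow\hat v$ proves the upper bound.

Consecutive values of $\mathbb E\min(1,2MB_\ell)$ differ by at most $2M/(n+1)$. Taking expectations in (1), with the rank chosen in step 3, gives both coverage bounds.

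If $P^*\le MP^b$, then $a(\rho)P^b=P^*/(2M)$. This proves the final statement. ∎

### A.4 Proof of Theorem 4

**Upper bound.** For i.i.d. pairs $(W_i,V_i)$,
$$
\mathbb E\sup_v\Big|\frac1m\sum_{i=1}^mW_i\mathbf 1\{V_i\le v\}-\mathbb E\big[W_1\mathbf 1\{V_1\le v\}\big]\Big|\le4\sqrt{\frac{\mathbb EW_1^2}m}. \tag{10}
$$
To see this, symmetrise with random signs, sort by $V_i$, and apply Doob's $L^2$ inequality to the partial sums.

If $N<2KH^2$, the claimed bound exceeds one. Otherwise, draw one weight $G_i$ for each of $m=\min\{n,\lfloor N/(2KH^2)\rfloor\}$ episodes. Put
$$
\hat F(v)=\frac1m\sum_{i=1}^mG_i\mathbf 1\{V_i\le v\},\qquad \hat v=\inf\{v:\hat F(v)\ge1-\alpha\}. \tag{11}
$$
Continuity of $F$ gives $|F(\hat v)-(1-\alpha)|\le\sup_v|\hat F(v)-F(v)|$, also when $\hat v=\infty$. The estimator $\hat F$ is unbiased, and $\mathbb EG^2=\mathbb E[\rho+2\rho^2]\le3\Gamma$. The bound follows from (10) and $m\ge\min\{n,N/(4KH^2)\}$.

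**Hard instances.** We may assume that $K$ is even, since leaving one action unused changes only constants. Let $X$ be uniform on $10n^2$ contexts, let $S_t=(X,A_1,\dots,A_{t-1})$, and let $\pi^b$ be uniform.

Group the actions in pairs. For each history $u$ and each pair, draw an independent fair sign. Give that sign to one member of the pair and its negative to the other, and denote the result by $\sigma(u,a)$. For $0<\delta\le1/2$, set
$$
\pi^*(a\mid u)=\frac{1+\delta\sigma(u,a)}K .
$$
An episode determines $\xi=(\sigma(S_t,A_t))_{t\le H}$. For every fixed $\sigma$, its coordinates are i.i.d. signs, with mean $0$ under $P^b$ and mean $\delta$ under $P^*$. Moreover,
$$
\rho=\prod_t(1+\delta\xi_t),\qquad \mathbb E\rho^2=(1+\delta^2)^H .
$$

Let $g:\{\pm1\}^H\to(0,1]$ be such that flipping one coordinate changes $\log g$ by at most $\beta$. Put
$$
\mu_j=\mathbb E\,g(\xi)^j,\qquad D=\mathbb E[\rho\,g(\xi)]-\mu_1,
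$$
and suppose that $D>0$. For $0\le\gamma\le1/2$, draw a sign $Z$ with conditional mean $\gamma(g(\xi)-\mu_1)$. Let $Y$ be uniform on $[0,\frac12]$ if $Z=1$, and uniform on $(\frac12,1]$ otherwise. With the score $s(x,y)=y$, the target distribution function is, for every $\sigma$,
$$
F_\gamma(v)=v+\gamma D\min(v,1-v),\qquad 0\le v\le1 .
$$

**Lemma 7.** *Put $\alpha_0=\min(\alpha,1-\alpha)$ and $I=\min\{n,\ 40\delta^2\beta^2N/K\}$. Over any class that contains these instances,*
$$
\mathcal R(n,N)\ge\frac{\alpha_0D}{16}\min\big\{1,\ (\mu_2I)^{-1/2}\big\}.
$$

*Proof.* Let $\mathbb P_\gamma$ be the joint law of $\sigma$ and the transcript $\mathcal T$. The transcript consists of the log, the procedure's random seed, and all calls and answers.

The logged contexts and actions are independent of $\sigma$, and their law does not depend on $\gamma$. Condition on them, and assume for now that the $n$ contexts are distinct. Let $g_i$ be the value of $g$ on episode $i$, and let $N_i$ count the calls at histories with context $X_i$.

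*Step 1: the likelihood ratio.* Under $\mathbb P_0$, the outcomes are independent of $\sigma$. The likelihood of each simulator answer involves at most one of the independent signs. These signs therefore remain independent given any part of the transcript observed so far, even though calls are chosen adaptively.

The density of $\mathbb P_\gamma$ with respect to $\mathbb P_0$ is $\prod_i(1+\gamma Z_i(g_i-\mu_1))$. Hence the likelihood ratio of the transcript is
$$
\prod_i(1+\gamma Z_ie_i),\qquad e_i=\mathbb E_0[g_i\mid\mathcal T]-\mu_1 .
$$
We have $\mathbb E_0[Z_ie_i]=\mathbb E_0[Z_i(g_i-\mu_1)]=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$
\mathrm{KL}\big(\mathbb P_0^{\mathcal T}\,\big\|\,\mathbb P_\gamma^{\mathcal T}\big)\le\gamma^2\sum_i\mathbb E_0e_i^2 . \tag{12}
$$

*Step 2: the information in one call.* Fix $i$. For $j=1,2$, let $\mathbb Q_j$ have density $g_i^j/\mu_j$ with respect to $\mathbb P_0$. This changes only the prior on the $H$ signs along episode $i$.

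At any time, the posterior under $\mathbb Q_j$ is the product posterior under $\mathbb P_0$, tilted by $g_i^j$. The tilt changes the log-odds of each of these $H$ signs by at most $j\beta$. It therefore changes the mean of each by at most $j\beta/2\le\beta$. All other signs are unaffected.

The two predictive laws of the next answer thus coincide, unless the call is to $\pi^*$ at a history of episode $i$. In that case they differ on only two actions, by at most $\delta\beta/K$ on each. All predictive probabilities are at least $1/(2K)$. Bounding KL by the $\chi^2$-divergence and applying the chain rule gives
$$
\mathrm{KL}\big(\mathbb P_0^{\mathcal T}\,\big\|\,\mathbb Q_j^{\mathcal T}\big)\le\eta_i:=\frac{4\delta^2\beta^2}K\,\mathbb E_0N_i .
$$
The likelihood ratio of these transcript laws is $\Lambda_j=\mathbb E_0[g_i^j\mid\mathcal T]/\mu_j$. Squared Hellinger distance is at most KL, so
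$$
\mathbb E_0\big(\sqrt{\Lambda_j}-1\big)^2\le\eta_i .
$$

*Step 3: bounding $e_i$.* Put $z=\mathbb E_0[g_i\mid\mathcal T]=\mu_1\Lambda_1$. Then $z^2\le\mu_2\Lambda_2$ and $\mu_1^2\le\mu_2$. If $\Lambda_2\le4$,
$$
e_i^2=\mu_1\big(\sqrt{\Lambda_1}-1\big)^2\big(\sqrt z+\sqrt{\mu_1}\big)^2\le6\mu_2\big(\sqrt{\Lambda_1}-1\big)^2 .
$$
If $\Lambda_2>4$,
$$
e_i^2\le\max(z^2,\mu_1^2)\le\mu_2\Lambda_2\le4\mu_2\big(\sqrt{\Lambda_2}-1\big)^2 .
$$
Thus $\mathbb E_0e_i^2\le10\mu_2\eta_i$. We also have $\mathbb E_0e_i^2\le\operatorname{Var}g\le\mu_2$. Integrated over the logged contexts and actions, on the event that the contexts are distinct, the right side of (12) is at most $\gamma^2\mu_2I$.

*Step 4: two hypotheses.* Take $\gamma=\frac12\min\{1,(\mu_2I)^{-1/2}\}$. A context is repeated with probability at most $1/20$. By the inequalities of Pinsker and Jensen, the unconditional transcript laws are within total variation distance $1/20+8^{-1/2}<1/2$.

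For every threshold $v$,
$$
|F_0(v)-(1-\alpha)|+|F_\gamma(v)-(1-\alpha)|\ge\alpha_0\gamma D/2 .
$$
Indeed, either the first term is at least $\alpha_0/2$, or $\min(v,1-v)\ge\alpha_0/2$. The average of the two Bayes risks is therefore at least $\alpha_0\gamma D/8$. ∎

**Parts (a) and (c).** Let $h=H^{-1/2}$ and $\delta\le h/2$, and take
$$
g(\xi)=\tfrac13\Big(2+\sin\big(h\textstyle\sum_t\xi_t\big)\Big).
$$
We may take $\beta=2h$. Also $\mu_2\le1$ and $\mathbb E\rho^2\le e^{1/4}<2$. The gap is
$$
D=\tfrac13\operatorname{Im}\,(\cos h+\mathrm i\,\delta\sin h)^H .
$$
The modulus of this power is at least $(1-\frac1{2H})^H\ge\frac12$. Its argument is $H\arctan(\delta\tan h)$, which lies between $\frac\pi4\delta\sqrt H$ and $1$. Hence $D\ge\delta\sqrt H/12$, and Lemma 7 gives
$$
\mathcal R(n,N)\ge c\min\Big\{\delta\sqrt H,\ \sqrt{KH^2/N}\Big\}. \tag{13}
$$
For $\delta=h/2$, the bound $I\le n$ also gives $\mathcal R(n,N)\ge c/\sqrt n$. Together with (13), this proves (a). For $\delta=1/(2H)$ we have $\rho\le e^{1/2}<2$, and (13) proves (c).

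**Part (b).** Choose $\delta\le1/2$ with $(1+\delta^2)^H=\Gamma$. Then $\delta^2\le2H^{-1}\log\Gamma$. Take $g=\min(\rho/\Gamma^2,1)$. We may take $\beta=3\delta$, and we have $\mu_1\le\Gamma^{-2}$ and $\mu_2\le\Gamma^{-3}$.

Since $\min(x,1)\ge x-x^2/4$ and $\mathbb E\rho^3=(1+3\delta^2)^H\le\Gamma^3$,
$$
D\ge\frac1\Gamma-\frac1{4\Gamma}-\frac1{\Gamma^2}\ge\frac1{4\Gamma}.
$$
Lemma 7 gives $\mathcal R(n,N)\ge c\min\{1/\Gamma,\sqrt{\Gamma/I}\}$, where
$$
I\le\min\Big\{n,\ \frac{1440\,N\log^2\Gamma}{KH^2}\Big\}.
$$
This proves (b). ∎

### A.5 Proof of Theorem 5

Write $x=(N/H)^{1/(2\nu+d)}$.

**Upper bound.** If $x<1$ the claim is trivial. Otherwise, put $J=\lceil x\rceil\le2x$ and partition the action space into $K=J^d$ cubes of side $1/J$. Count a call as a match if it falls in the cube of the logged action.

Let $\bar r_t$ be the ratio of the target and behaviour probabilities of that cube, and let $\bar\rho=\prod_t\bar r_t$. Appendix A.1 applies with cube probabilities in place of $p_t$ and $q_t$, including (7). Thus $G$ is geometric with conditional mean $\bar\rho$, and it costs at most $2KH^2$ calls on average.

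The number $\bar r_t$ is an average of $r(\cdot\mid S_t)$ over the cube. By (2), $|\sqrt{\bar r_t}-\sqrt{r_t}|\le J^{-\nu}$. Both ratios have conditional mean one, so
$$
\mathbb E\big[\sqrt{r_t\bar r_t}\,\big|\,S_t\big]\ge1-\tfrac12J^{-2\nu}.
$$
Successive conditioning gives
$$
\mathbb E\big(\sqrt{\bar\rho}-\sqrt\rho\big)^2\le2-2\big(1-\tfrac12J^{-2\nu}\big)^H\le HJ^{-2\nu}.
$$
By Cauchy–Schwarz, $\varepsilon:=\mathbb E|\bar\rho-\rho|\le2\sqrt H\,J^{-\nu}$.

Use the estimator (11). Split $G=G'+G''$, where $G'=G\,\mathbf 1\{\bar\rho\le2\rho\}$. Then
$$
\mathbb E(G')^2\le9\Gamma,\qquad \mathbb EG''\le2\varepsilon,\qquad \sup_v\big|\mathbb E[G'\mathbf 1\{V_1\le v\}]-F(v)\big|\le3\varepsilon .
$$
Applying (10) to $G'$ bounds the risk by $12\sqrt{\Gamma/m}+5\varepsilon$. Since
$$
\sqrt{J^dH^2/N}\le2^{d/2}\sqrt H\,x^{-\nu}\qquad\text{and}\qquad J^{-\nu}\le x^{-\nu},
$$
this is the claimed upper bound. If $m=0$, then $N<2J^dH^2$, and the first of these inequalities shows that the claimed rate is of constant order.

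**Lower bounds.** Let $J$ be the least even integer with $J\ge x$, so that $J\le3\max(1,x)$. Place the $K=J^d$ actions of Appendix A.4 on the grid $\{1/J,\dots,1\}^d$, and take
$$
\delta=\tfrac12\min\{J^{-\nu},H^{-1/2}\}.
$$
On the grid, $\sqrt r$ varies by at most $2\delta\le J^{-\nu}$, so (2) holds there. McShane's extension of $\sqrt r$, followed by taking the positive part, gives a version of $r$ that satisfies (2) on the whole cube.

Since $J\ge x$, we have $\sqrt{KH^2/N}\ge\sqrt H\,J^{-\nu}$. Hence (13) gives
$$
\mathcal R(n,N)\ge c\min\{1,\sqrt H\,x^{-\nu}\}.
$$

For the term $n^{-1/2}$, take $\pi^*=\pi^b$. Let $Z$ be independent of the context and actions, with mean either $0$ or $\gamma=1/(2\sqrt n)$. Calls carry no information about this mean, and the divergence between the logs is at most $n\gamma^2=1/4$. Step 4 of Lemma 7, with $D=1$, gives $\mathcal R(n,N)\ge c/\sqrt n$.

Finally, if (2) is dropped, we may keep $\delta=1/(2\sqrt H)$ and take $J$ arbitrarily large. Then (13) gives $\mathcal R(n,N)\ge c$ for all finite $n$ and $N$. ∎
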